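# Strong Complexity of Orthogonal, Symplectic and Unitary Random Circuits Grows with the Light-Cone Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaya, Holmes, Hirche and Angrisani proved that Haar-random states from the special orthogonal, symplectic and special unitary groups have exponential strong state complexity, and that their Born distributions are hard to learn from statistical queries. We determine, up to logarithmic factors, how this complexity builds up in local circuits over the three groups. For a brickwork circuit on $n$ qubits of depth $t\ge C\log n$, distinguishing the output from the maximally mixed state typically takes
$$\Omega\Big(\min\Big\{\frac{t\min(t,n)}{\log t},\,2^n\Big\}\Big)$$
gates. Undoing the light cone of a few qubits is therefore a nearly optimal test. The same expression bounds from below the logarithm of the number of statistical queries needed to learn the output distribution at constant tolerance. The known arguments from designs and spectral gaps give order $t$ for both quantities. Our proof rests on a concentration inequality that holds after one exceptional set of circuits, the same for all observables, has been removed.

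## 1 Introduction

The strong complexity of a pure state is the number of gates needed to tell it apart from the maximally mixed state [2]. A lower bound on it says more than a lower bound on the cost of preparing the state. For example, the product of $|0\rangle$ with a Haar-random state is exponentially hard to prepare, but measuring its first qubit distinguishes it with advantage $1/2$.

Shaya, Holmes, Hirche and Angrisani [1] studied this quantity for $SO(D)$, $Sp(D/2)$ and $SU(D)$, where $D=2^n$. Their Theorem 3 gives a lower bound of order $D/\log n$ for the Haar measure and of order $n/\log n$ for approximate designs. Their Theorem 6 shows that Haar-random Born distributions need doubly exponentially many statistical queries (SQ) to learn.

Haar-random transformations arise from local dynamics only after exponential time, so we ask what holds at a given depth $t$. There is a simple test: undo the backward light cone of a few qubits and check that they return to $|0\rangle$. It uses $O(t\min(t,n))$ gates. In the spirit of the Brown–Susskind conjecture [3], one expects that no test is much cheaper. We prove this for all three groups.

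| Depth | Order from earlier methods | Lower bound here | Upper bound, up to logarithms |
|---|---|---|---|
| $C\log n\le t\le n$ | $t$ | $t^2/\log t$ | $t^2$ |
| $n\le t\le D$ | $t$ | $nt/\log t$ | $\min(nt,D)$ |

**Related works.** Brandão et al. [2] derived strong complexity bounds from unitary designs. Chen et al. [5] obtained linear growth up to factors polynomial in $n$. Baer and Haah [6] proved constant spectral gaps for unitary and orthogonal brickwork circuits, and Li [7] showed that unitary brickwork circuits are relative-error $k$-designs at depth $O(k+\log n)$. Through the usual moment and union bounds, these results exclude $2^{\Omega(t)}$ tests. We gain a factor $\min(t,n)/\log t$ in this exponent, which is unbounded at all subexponential depths considered here. At depth $2^{\Omega(n)}$ our bound is the one given by the spectral gap.

Nearly optimal bounds are known for weaker notions of complexity. Li [8] proved that implementing a random all-to-all circuit of $T$ gates takes $\Omega(T/\log T)$ gates, and the designs of [7] give a comparable bound for state preparation. By the example above, such bounds do not control strong complexity.

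For unitary brickwork circuits, Nietner et al. [4] proved that SQ learning needs superpolynomially many queries at depth $\omega(\log n)$, and $\Omega(2^n)$ queries at linear depth. We obtain a superpolynomial bound already at depth $C\log n$, and $2^{\Omega(n^2/\log n)}$ at linear depth. Arunachalam, Huang and Sinha [9] learn random circuits of logarithmic depth efficiently from copies of the state. Their algorithm resolves correlations of size $2^{-O(t)}$, whereas our tolerance is at least $2^{-ct}$ with $c$ small.

**Overview of results and proof ideas.** The arguments of [1, 2, 4] multiply the number of tests by the largest tail probability of one test. For brickwork circuits this method cannot pass the exponent $O(t\log t)$. Indeed, with probability $2^{-O(t\log t)}$ every gate on the first bond is within $1/(4t)$ of the identity, and then $\langle Z_1\rangle\ge1/2$.

We therefore discard a set of circuits of measure $2^{-ct}$ before choosing a test. Theorem 1 shows that on the remaining circuits every observable has far smaller tails. The proof has three parts.

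1. We cut the chain into blocks of $O(\log t)$ qubits. Two layers contract the $k$-copy average of an operator by a constant factor *for each block* on which the operator acts. This takes the form of a Nash-type inequality, a familiar tool for Markov chains [10]. Block decompositions also underlie the design results of [7, 11].
2. We evolve the observable backwards and delete the Pauli strings that touch few blocks. On typical circuits this hardly changes any expectation value. Pauli-path simulation [12] uses the opposite truncation.
3. We apply Cauchy–Schwarz to the truncated observable and the forward-evolved state. For $t\ll n$, we first split the observable into pieces that can be handled on $O(t)$ qubits.

Theorems 2 and 3, on complexity and learning, then follow by union bounds.

**Organization of the paper.** Section 2 fixes the setting, Section 3 states the results and Section 4 lists open questions. All proofs are in Appendix A.

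## 2 Framework

**Notation and ensembles.** Logarithms have base two. The qubits $1,\dots,n$ form an open chain. Layer $U_s$ consists of independent gates on the bonds $(i,i+1)$ with $i\equiv s \pmod 2$.

- For $G=SU(D)$, the gates are Haar random in $SU(4)$.
- For $G=SO(D)$, they are Haar random in $SO(4)$.
- For $G=Sp(D/2)$, defined by the form $\Omega=iY\otimes\mathbb I$, they are Haar random in $Sp(2)$ on the bond $(1,2)$ and in $SO(4)$ elsewhere.

On any number of qubits these gates generate the corresponding group [13, 14]. We write $\psi_s$ for the density matrix of $U_s\cdots U_1|0^n\rangle$ and $P_U(x)=\langle x|\psi_t|x\rangle$ for the Born distribution. We also put
$$f_M=\operatorname{Tr}\Big[M\Big(\psi_t-\frac{\mathbb I}{D}\Big)\Big],\qquad \ell=\min(t,n),\qquad \Lambda_\tau=\min\Big\{\frac{t\ell}{\log t},\,\tau^4D\Big\},\qquad \Lambda=\Lambda_1 .$$

**Concentration of measure and spectral gaps.** If the circuit is replaced by a Haar-random element of $G$, Lévy's lemma [1, Theorem 1] gives, for Hermitian $M$ with $\|M\|\le1$,
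$$\Pr[|f_M|\ge\tau]\le2\exp\big(-(D-2)\tau^2/32\big).\tag{1}$$
In a unitary representation of $G$, let $\Pi_{\rm o}$, $\Pi_{\rm e}$ and $\Pi_G$ be the averages of an odd layer, an even layer and a Haar-random element. All three are orthogonal projections.

**Lemma 1 (Constant gap).** *There are absolute constants $\gamma\in(0,1]$ and $m_0$ such that, for each of the three circuits on at least $m_0$ qubits and every finite-dimensional unitary representation of its group, $\|\Pi_{\rm e}\Pi_{\rm o}-\Pi_G\|\le2^{-\gamma}$.*

The unitary and orthogonal gaps are due to Baer and Haah [6]. Section A.7 adapts their argument to our three gate ensembles.

**Strong state complexity.** Fix a finite set $\mathsf G$ of two-qubit gates, with one-qubit gates as a special case. A test of size $r$ applies at most $r$ nearest-neighbour gates from $\mathsf G$, measures some qubits in the computational basis, and accepts one prescribed outcome. Following [1, 2], we write $\mathcal C_\delta(\psi_t)\le r$ if the accepting projector $M$ of such a test satisfies $|f_M|\ge1-1/D-\delta$. The quantity $\mathcal C^{\rm all}_\delta$ allows arbitrary two-qubit gates on arbitrary pairs. Other conventions can be treated in the same way, since Theorem 1 applies to any sufficiently small family of tests.

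**Learning in the statistical query model.** A query is a function $\phi:\{0,1\}^n\to[-1,1]$. The oracle returns any number within $\tau$ of its mean under $P_U$. An algorithm $\varepsilon$-learns with probability $\beta$ if, against every such oracle, it outputs a distribution $Q$ with $d_{TV}(P_U,Q)\le\varepsilon$ with probability at least $\beta$ over the circuit and its own coins. We also allow quantum queries, which ask for $\operatorname{Tr}(M\psi_t)$ with $M$ Hermitian and $\|M\|\le1$. Classical queries correspond to diagonal $M$.

## 3 Main theorems

All statements hold for each of the three groups.

**Concentration on typical circuits.** The first theorem replaces (1) at finite depth. The set $\mathcal E$ is chosen before the observable, so its complement is counted only once in a union bound.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For $n\ge C$ and $t\ge C\log n$ there is a set $\mathcal E$ of circuits with $\Pr[\mathcal E]\ge1-2^{-ct}$ such that, for every Hermitian $M$ with $\|M\|\le1$ and every $\tau\in[2^{-c\ell},1]$,*
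$$\Pr\big[\mathcal E\text{ and }|f_M|\ge\tau\big]\le2^{-c\Lambda_\tau}.$$
*For $t\ge CD$, one may take $\mathcal E$ to contain all circuits and replace $\Lambda_\tau$ by $\tau^2D$.*

From now on $c$ and $C$ denote these constants.

**High strong complexity and geometric separation.** Applying Theorem 1 to all small tests gives the main result.

**Theorem 2.** *Fix $\delta\in(0,1)$. There is $c_\delta>0$ such that the following hold for all sufficiently large $n$ and all $t\ge C\log n$.*

**(i)** *With probability at least $1-2^{-c_\delta\min(t,D)}$,*
$$\mathcal C_\delta(\psi_t)>\frac{c_\delta}{\log(2|\mathsf G|)}\,\min\Big\{\frac{t\min(t,n)}{\log t},\,D\Big\}.$$

**(ii)** *With the same probability, $\mathcal C^{\rm all}_\delta(\psi_t)>c_\delta\Lambda/\log(n\Lambda)$.*

**(iii)** *For fixed $\Delta\in(0,1)$, there are $2^{\Omega_\Delta(\Lambda)}$ depth-$t$ output states that satisfy the bound in (i) and have pairwise trace distance at least $1-\Delta$.*

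Part (i) is optimal up to a factor polylogarithmic in $t$. Undoing the light cone of $\lceil\log(1/\delta)\rceil$ adjacent qubits gives advantage at least $1-\delta$ with $O_\delta(t\ell)$ gates. Also, any state can be undone with $O(nD)$ nearest-neighbour gates. The Solovay–Kitaev theorem compiles either test into a fixed universal, inverse-closed gate set.

Strong complexity thus grows, up to logarithms, quadratically until $t\approx n$ and then at the rate at which gates are applied, until it saturates. At depth $t\ge D$, part (i) gives the exponential complexity and doubly exponentially small failure probability that [1, Theorem 3(i)] proves for the Haar measure.

**Average-case hardness of learning Born distributions.** Let
$$\mathfrak u=\sup_Q\Pr[d_{TV}(P_U,Q)\le\varepsilon]$$
be the best success probability without queries. As in [1], put $M_{SO}=\sqrt{2/(\pi e)}$ and $M_{SU}=M_{Sp}=1/e$.

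**Theorem 3.** *Let $n\ge C$, $t\ge C\log n$ and $\tau\in[2^{-c\ell},1]$. An algorithm that $\varepsilon$-learns with probability $\beta$ from $q$ classical or quantum queries of tolerance $\tau$ satisfies*
$$q\ge(\beta-\mathfrak u-2^{-ct})\,2^{c\Lambda_\tau}.$$
*Moreover:*

**(i)** *$\mathfrak u\le24\varepsilon$.*

**(ii)** *For every $\varepsilon<M_G$ there is $C_\varepsilon$ such that $\mathfrak u\le C_\varepsilon/D$ whenever $t\ge C_\varepsilon n$.*

For polynomial depth $t\ge C_\varepsilon n$, this gives $q\ge2^{\Omega(nt/\log n)}$, even with exponentially small tolerance and with $\beta=2^{-n}(C_\varepsilon+1)+2^{-ct}$. The accuracy threshold $M_G$ is that of [1, Theorem 6], although that theorem allows smaller $\beta$ for the Haar measure. Conversely, pairwise comparison of the circuits in a net learns $P_U$ from $2^{O(nt\log(nt/\varepsilon))}$ queries of tolerance $\varepsilon/10$. For constant accuracy and tolerance in that range, and $n\le t\le D$, the exponent is therefore tight up to a factor $O(\log^2t)$.

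## 4 Discussion and future work

Restricting local gates to the orthogonal or symplectic group leaves the growth of strong complexity unchanged up to logarithms. This extends the message of [1] from the Haar limit to the whole evolution after logarithmic depth.

Several questions remain. We lose a factor $\log t$ because each block contributes only a constant contraction. The representation-dependent gap of [7] might remove this loss. For $t\ll n$ we have no SQ algorithm matching the exponent $t^2$. The reduction for shallow circuits uses the one-dimensional geometry, and we leave higher dimensions open. Finally, our constants are small and have not been optimized.

## A Proofs

### A.1 Preliminaries

**Norms.** We use the inner product $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$ and its norm $\|\cdot\|_2$. Averages of unitary conjugations do not increase this norm. For independent random Hermitian operators $O$ and $\psi$,
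$$\mathbb E\langle O,\psi\rangle^k=\langle\mathbb EO^{\otimes k},\mathbb E\psi^{\otimes k}\rangle\le\|\mathbb EO^{\otimes k}\|_2\,\|\mathbb E\psi^{\otimes k}\|_2.\tag{2}$$

**Intervals.** The set of sites within distance $h$ of $A$ is denoted by $A^{+h}$. An interval is *aligned* if it starts at an odd site and ends at an even site or at $n$. No gate of an odd layer crosses its boundary. The gates inside it form one of our three circuits on fewer qubits. In the symplectic case this is the orthogonal circuit unless the interval contains site 1.

**Windows.** A *window* consists of an aligned interval $R$, a number $\nu\ge0$ of extra qubits, a fixed pure input state on all $N=|R|+\nu$ qubits, and $t$ layers. Layer $s$ is the tensor product of the random gates of layer $s$ inside $R$ with a fixed unitary on the other qubits. For odd $s$, this fixed unitary acts only on the extra qubits. The original circuit is a window with $\nu=0$.

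In Sections A.2 and A.3, $U_s$ and $\psi_s$ refer to a window. For odd $s$, a *forward step* is conjugation by $U_{s+1}U_s$, and a *backward step* is conjugation by $U_{s-1}^\dagger U_s^\dagger$. In both, the odd layer acts first.

### A.2 Contraction on many blocks

Fix $B$ disjoint aligned intervals in $R$, called blocks, each of $m\ge m_0$ qubits. Put $d=2^m$, and let $k\ge2$ satisfy $4k^2\le d$.

Let $E_b$ be the average of conjugation by $V^{\otimes k}$, where $V$ is Haar random in the group of block $b$. The $E_b$ are commuting orthogonal projections on $k$-copy operators. Put $E_S=\prod_{b\in S}E_b$. An operator has *weight at least $w$* if each Pauli string in its expansion is nontrivial on at least $w$ blocks.

**Lemma 2.** *If $\|O\|_2\le1$ and $O$ has weight at least $w$, then*
$$\|E_SO^{\otimes k}\|_2^2\le(2k^k)^{|S|}\,d^{-k(|S|-B+w)}.$$
*If $O$ is a pure state, the same bound holds with $w=B$.*

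*Proof.* By classical invariant theory [15], the invariant tensors of one block are spanned by tensors $A_p$ indexed by pairings $p$ of its $k$ ket and $k$ bra indices. A ket–bra pair carries the identity matrix. A ket–ket or bra–bra pair carries the identity for $SO(d)$, carries $\Omega$ for $Sp(d/2)$, and is not allowed for $SU(d)$. Since $2k<d$, the group $SO(d)$ has no further invariants. There are at most $(2k-1)!!\le k^k$ pairings.

These tensors are nearly orthogonal, as in the unitary case [16]. We have $\|A_p\|_2^2=d^k$ and $|\langle A_p,A_{p'}\rangle|\le d^{\lambda(p,p')}$, where $\lambda$ counts the loops of $p\cup p'$. The sum over all pairings is
$$\sum_{p'}d^{\lambda(p,p')}=d(d+2)\cdots(d+2k-2)\le e^{1/4}d^k .$$
So the Gram matrix is at least $d^k/2$ by diagonal dominance, and $E_b\preceq2d^{-k}\sum_p|A_p\rangle\langle A_p|$. Taking the tensor product over $b\in S$ gives
$$\|E_SO^{\otimes k}\|_2^2\le(2k^kd^{-k})^{|S|}\max\|Z\|_2^2,$$
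where $Z$ ranges over the contractions of $O^{\otimes k}$ with one pairing on each block of $S$.

Consider a tensor network with unitary matrices on its edges and with no edge from a tensor to itself. Its 2-norm is at most the product of the 2-norms of its tensors, by adding one tensor at a time and using Cauchy–Schwarz. For a pure state, $Z$ is such a network of $2k$ unit vectors, so $\|Z\|_2\le1$.

For general $O$, first contract the edges that join a copy of $O$ to itself. This replaces the copy by its partial trace over some set $F$ of blocks. The partial trace vanishes if $|F|>B-w$, and otherwise has norm at most $d^{|F|/2}\le d^{(B-w)/2}$. Hence $\|Z\|_2^2\le d^{k(B-w)}$. ∎

**Lemma 3.** *Let $a\ge1/2$ and $C_0=(1-2^{-\gamma})^{-1}$. Start from a fixed operator of 2-norm at most one, and apply successive backward steps interleaved with fixed orthogonal projections of operator space. Suppose that at $L$ prescribed steps the input always has weight at least $w$. Then the output $O$ satisfies*
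$$\|\mathbb EO^{\otimes k}\|_2^2\le2^{-2\gamma aL}+C_0(2k)^{kB}d^{-k(w-a)}.\tag{3}$$
*The same bound holds with $w=B$ if $O$ is obtained from a fixed pure state by consecutive layers that include $L$ forward steps.*

*Proof.* Let $\mathcal S$ be the $k$-copy average of one step. The part of the odd layer that is not inside a block does not touch any block. Therefore $\mathcal S=\mathcal W\prod_b\mathcal S_b$, where $\mathcal S_b$ averages the two layers inside block $b$ and $\mathcal W$ is an average of unitary conjugations.

Lemma 1 gives $\mathcal S_b^\dagger\mathcal S_b\preceq E_b+2^{-2\gamma}(1-E_b)$. These operators act on different tensor factors, so for every $X$,
$$\|\mathcal SX\|_2^2\le\sum_S2^{-2\gamma(B-|S|)}\Big\|E_S\prod_{b\notin S}(1-E_b)X\Big\|_2^2\le2^{-2\gamma a}\|X\|_2^2+\sum_{|S|\ge B-a}\|E_SX\|_2^2.$$

The input of a step is independent of that step's gates. Take $X$ to be the $k$-copy average of the input at a prescribed step. By Lemma 2 and convexity, the last sum is at most
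$$2^B(2k^k)^Bd^{-k(w-a)}\le(2k)^{kB}d^{-k(w-a)}.$$
No other operation increases the norm. Iterating and summing a geometric series gives (3). Pure states remain pure, so the second claim follows in the same way. ∎

### A.3 Concentration in a window

Put $\eta=\gamma/600$. In this subsection $\ell$ is a free parameter. Let $F_1,\dots,F_J\subseteq R$, with $J\ge1$, be disjoint aligned intervals of a common length at least $\ell$. A sequence of operator spaces $\mathcal N_0,\dots,\mathcal N_t$ is *admissible* if:

- each $\mathcal N_s$ is spanned by Pauli strings that are nontrivial on every $F_j$;
- $U_s^\dagger\mathcal N_sU_s\subseteq\mathcal N_{s-1}$ for all values of the gates.

**Lemma 4.** *For every $K\ge1$ there is $\kappa_K>0$ with the following property. Suppose that $t$ is odd, $(\mathcal N_s)$ is admissible, and*
$$1/\kappa_K\le\ell\le t\le2^{\kappa_K\ell},\qquad|R|\le K\ell,\qquad\nu\le\eta J\ell .$$
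*Then there is an event $\mathcal E$ of probability at least $1-2^{-\eta t/4}$ such that every Hermitian $M\in\mathcal N_t$ with $\|M\|\le1$ satisfies*
$$\Pr\big[\mathcal E\text{ and }|\langle M,\psi_t\rangle|>2^{1-\eta\ell/2}\big]\le2^{-\kappa_Kt\ell/\log t}.$$

*Proof.* **Step 1: parameters.** Put $u=\eta J\ell$. Since $J\ell\le|R|$, we have $\eta\ell\le u\le\eta N$ and $N\le2K\ell$.

Let $m$ be the least even integer that is at least $(K/\eta)\log(2t)$. By choosing $\kappa_K$ small, we can make $\ell$ as large and $m/\ell$ as small as needed in terms of $K$. Place $B=\lfloor|R|/m\rfloor$ consecutive aligned blocks of length $m$ in $R$, and call them the small blocks. Define
$$a=\frac um,\qquad L_0=\Big\lfloor\frac\ell8\Big\rfloor,\qquad g=\Big\lfloor\frac t{8L_0}\Big\rfloor,\qquad L=2L_0g .$$
Then $L_0\ge\ell/10$ and $t/8\le L\le t/4$. Let $k$ be the largest even integer not exceeding $\gamma aL/N$. The latter number is at least $\gamma\eta t/(16Km)$. For small $\kappa_K$ we therefore have
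$$a\ge1,\qquad B\log(2t)\le u,\qquad N-Bm\le2u,\qquad t\le2^{u/2},$$
$$2\le k\le t,\qquad4k^2\le2^m,\qquad\gamma a(L_0-1)\ge N,\qquad ku\ge\frac{\gamma\eta^2t\ell}{32Km}\ge2t.\tag{4}$$

Put $C_1=C_0+1$. For $j\in\{2,k\}$ we have $(2j)^{jB}\le2^{ju}$, and also $m(B-a)\ge N-3u$. Lemma 3 on the small blocks thus gives
$$\|\mathbb E\psi^{\otimes j}\|_2^2\le C_12^{-j(N-4u)}\tag{5}$$
for a state $\psi$ evolved from any fixed pure state. This holds after $L_0-1$ forward steps if $j=2$, and after $L$ forward steps if $j=k$.

**Step 2: the typical event.** Call a Pauli string *light* if it is nontrivial on fewer than $8a$ small blocks. The number of light strings is at most
$$2^B\,4^{8am}\,4^{N-Bm}\le2^{21u}.$$
Let $\Gamma_s$ project onto the span of the light strings in $\mathcal N_s$. Consider the $L$ times $T=\{t,t-2,\dots,t-2L+2\}$, all of which exceed $4L_0$. Call $s\in T$ *good* if
$$2^{N/2}\|\Gamma_s\psi_s\|_2\le2^{-u},$$
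and *bad* otherwise. Let $\mathcal E$ be the event that at least half of these times are good. It does not involve $M$.

Fix $s\in T$ and condition on the first $s-4L_0$ layers. For a Pauli string $P\in\mathcal N_s$, let $O$ be $2^{-N/2}P$ evolved by $L_0$ backward steps from time $s$. By admissibility, Lemma 3 applies with the blocks $F_1,\dots,F_J$, with two copies, with weight $J$, and with $J/2$ in place of $a$. It gives
$$\|\mathbb EO^{\otimes2}\|_2^2\le2^{-\gamma JL_0}+C_016^J2^{-J\ell}\le C_12^{-\gamma J\ell/10}=C_12^{-60u}.$$

The layers $s-4L_0+1,\dots,s-2L_0$ include $L_0-1$ forward steps, so (5) with $j=2$ applies to $\psi_{s-2L_0}$. By (2),
$$\mathbb E\langle2^{-N/2}P,\psi_s\rangle^2\le C_12^{-N-26u}.$$
Summing over light strings gives $2^N\mathbb E\|\Gamma_s\psi_s\|_2^2\le C_12^{-5u}$. By Markov's inequality, the conditional probability that $s$ is bad is at most $C_12^{-3u}\le2^{-2u}$.

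Split $T$ into $2L_0$ progressions, each with $g$ terms and spacing $4L_0$. By successive conditioning, any $h$ specified terms of one progression are all bad with probability at most $2^{-2uh}$. If $\mathcal E$ fails, some progression has more than $g/2$ bad terms. Since $ug\ge\eta t/2$,
$$\Pr[\mathcal E^c]\le2L_0\,2^g\,2^{-ug}\le2^{-ug/2}\le2^{-\eta t/4}.$$

**Step 3: the truncated observable.** Fix a deterministic set $T'\subseteq T$ with $|T'|\ge L/2$. Put $M_t=M$. For $s\in T$, obtain $M_{s-2}$ by applying the backward step at time $s$ to $(1-\Gamma_s)M_s$ if $s\in T'$, and to $M_s$ otherwise.

Each $M_s$ is Hermitian, lies in $\mathcal N_s$, and has $\|M_s\|_2\le2^{N/2}$. With $f_{T'}=\langle M_{t-2L},\psi_{t-2L}\rangle$, telescoping gives
$$\langle M,\psi_t\rangle-f_{T'}=\sum_{s\in T'}\langle M_s,\Gamma_s\psi_s\rangle.\tag{6}$$

At each time in $T'$, the input of the step has weight at least $8a$ on the small blocks. Since $\gamma aL\ge kN\ge6ku$, Lemma 3 gives
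$$\|\mathbb EM_{t-2L}^{\otimes k}\|_2^2\le2^{kN}\big(2^{-\gamma aL}+C_02^{ku-7ku}\big)\le C_12^{k(N-6u)}.$$
The state $\psi_{t-2L}$ is independent of $M_{t-2L}$. It satisfies (5) with $j=k$, because $t-2L\ge2L$. Hence (2) gives $\mathbb Ef_{T'}^k\le C_12^{-ku}$. As $k$ is even,
$$\Pr\big[|f_{T'}|>2^{-u/2}\big]\le C_12^{-ku/2}.$$

**Step 4: conclusion.** Take a union bound over the at most $2^L$ sets $T'$. By (4), outside an event of probability $C_12^{L-ku/2}\le2^{-ku/4}$, all of them satisfy $|f_{T'}|\le2^{-u/2}$.

On $\mathcal E$, the set of good times is one such $T'$. For this choice, (6) is at most $t2^{-u}\le2^{-u/2}$ in absolute value. Thus $|\langle M,\psi_t\rangle|\le2^{1-u/2}\le2^{1-\eta\ell/2}$. Finally, $m=O_K(\log t)$, so (4) gives $ku/4\ge\kappa_Kt\ell/\log t$ for small $\kappa_K$. ∎

### A.4 Proof of Theorem 1

We may assume that $t$ is odd. For even $t$, use the event for depth $t-1$, condition on the last layer, and replace $M$ by $U_t^\dagger MU_t$. Put $c_1=\kappa_4/4$. We treat three ranges of depth.

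**Intermediate depth: $n/4\le t\le2^{c_1n}$.** Apply Lemma 4 to the whole chain with $K=4$, $\ell=\min(t,n)$, $\nu=0$, $J=1$ and $F_1=R$. Take every $\mathcal N_s$ to be the space of traceless operators. The observable $\frac12(M-\operatorname{Tr}(M)\,\mathbb I/D)$ has norm at most one and expectation $f_M/2$, which gives the claim.

**Small depth: $C\log n\le t<n/4$.** Here $\ell=t$. Put
$$b=t+1,\qquad J=\lceil5/\eta\rceil,\qquad j_0=2J+2,\qquad K=4j_0 .$$
Cut the chain into consecutive cells $A_1,A_2,\dots$ of $2b$ sites, the last of which may be shorter.

Let $\mathcal T_i$ delete the Pauli strings that are nontrivial on $A_i$. It is a normalized partial trace and does not increase the operator norm. Beyond the last cell, let $\mathcal T_i$ be the identity map. For $1\le j<j_0$ define
$$M_{i,j}=\mathcal T_1\cdots\mathcal T_{i-1}\,(1-\mathcal T_i)\cdots(1-\mathcal T_{i+j-1})\,\mathcal T_{i+j}M,$$
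and define $M_{i,j_0}$ by the same formula without the factor $\mathcal T_{i+j_0}$. This sorts the strings by their first run of nontrivial cells, so
$$f_M=\sum_{i,j}\langle M_{i,j},\psi_t\rangle,\qquad\|M_{i,j}\|\le2^{j_0}.\tag{7}$$
A term vanishes unless the cell $A_{i+j-1}$ exists. To each remaining pair $(i,j)$ we assign a window that does not depend on $M$.

*Short runs, $j<j_0$.* Let $A=A_i\cup\dots\cup A_{i+j-1}$, and let $A'$ be the possibly empty union of the cells after $A_{i+j}$. The operator $M_{i,j}$ acts on $A\cup A'$.

The aligned interval $R=A^{+b}$ contains the backward light cone of $A$ and is disjoint from that of $A'$. Hence the marginal of $\psi_t$ on $A\cup A'$ is a product $\rho_A\otimes\rho_{A'}$. The first factor is produced by the gates inside $R$, and the second is independent of them.

Condition on all gates not inside $R$. Then $\operatorname{Tr}_{A'}[M_{i,j}(\mathbb I\otimes\rho_{A'})]$ is a fixed traceless observable on $A$ of norm at most $2^{j_0}$. Since $t\le|R|\le Kt$, Lemma 4 applies with $\nu=0$, the single interval $F_1=R$, and the traceless operators.

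*Long runs, $j=j_0$.* For $1\le h\le J$, put $F_h=A_{i+2h-1}^{+b}$. These are consecutive disjoint aligned intervals of length $4b$. Their union $R$ has at most $Kt$ sites. Again condition on all gates not inside $R$.

Let $V$ be the circuit whose layer $s$ consists of the gates of $U_s$ inside $R^{+s}$, and let $V'$ consist of the other gates. A gate in layer $s$ that touches $R^{+(s-1)}$ lies inside $R^{+s}$. So every gate of $V'$ commutes with all earlier gates of $V$, and $U_t\cdots U_1=VV'$. The circuit $V'$ is fixed by the conditioning, and $V$ acts on $W=R^{+t}$.

At most $t+1$ gates cross the boundary of $W$. Therefore $V'|0^n\rangle$ has Schmidt rank at most $4^{t+1}$ across this boundary. Write it as $(\mathbb I_W\otimes\iota)|\varphi\rangle$, where $\iota$ is an isometry from at most $2t+2$ qubits, chosen measurably in the conditioned gates. The input $|\varphi\rangle$ and the circuit $V$ form a window with
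$$\nu\le4t+2\le\eta Jt .$$

Let $\mathcal N_s$ be spanned by the strings that are nontrivial on $A_{i+2h-1}^{+(t-s)}$ for every $h$. This sequence is admissible, because a gate maps traceless operators on its bond to traceless operators on that bond. The observable $(\mathbb I\otimes\iota^\dagger)M_{i,j_0}(\mathbb I\otimes\iota)$ lies in $\mathcal N_t$ and has norm at most $2^{j_0}$. So Lemma 4 applies here too.

*Combining the windows.* Average the conditional bounds, and let $\mathcal E$ be the intersection of the at most $nj_0$ resulting events. Its complement has probability at most $nj_02^{-\eta t/4}$. By (7),
$$\Pr\big[\mathcal E\text{ and }|f_M|>nj_02^{j_0+1-\eta t/2}\big]\le nj_02^{-\kappa_Kt^2/\log t}.$$
As $j_0$ and $K$ are absolute constants, the prefactors are absorbed when $t\ge C\log n$.

**Large depth: $t>2^{c_1n}$.** Let $\mathcal E$ contain all circuits. Since $t\ell/\log t\le t/c_1$, it suffices to prove a tail bound $2^{-\Omega(\min(t,\tau^4D))}$.

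The group $G$ acts transitively on the real or complex unit sphere. Polynomials of degree at most $j$ in the real coordinates form an invariant space of dimension at most $\binom{2D+j}{j}$. By transitivity, the supremum norm on this space is at most the square root of the dimension times the $L^2$ norm. Lemma 1 therefore gives, for each such polynomial $F$,
$$\big|\mathbb EF(U_t\cdots U_1|0^n\rangle)-\mathbb E_{\rm Haar}F\big|\le2^{-\gamma\lfloor t/2\rfloor}\binom{2D+j}{j}^{1/2}\|F\|_{L^2}.\tag{8}$$

By (1), the Haar $L^p$ norm of $f_M$ is at most $\sqrt{C_2p/D}$ for $p\ge2$, with an absolute constant $C_2\ge1$. Let $k\le D$ be even with $k\log(6D/k)\le\gamma t/3$. Apply (8) to $F=f_M^k$, using $\binom{2D+2k}{2k}^{1/2}\le(6D/k)^k$. Markov's inequality gives
$$\Pr[|f_M|\ge\tau]\le2\Big(\frac{2C_2k}{\tau^2D}\Big)^{k/2}.\tag{9}$$

Take the largest such $k$ with $k\le c_2\tau^4D$, where $c_2=1/(24C_2^2)$. The value $k=2$ qualifies for large $n$, provided $c\le1/8$. The base in (9) is at most $(k/(6D))^{1/2}$, so the tail is at most $2^{1-\frac k4\log(6D/k)}$. By maximality, $k\log(6D/k)=\Omega(\min(t,\tau^4D))$, as required.

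If $t\ge CD$, every even $k\le D$ is allowed in (9). The largest even $k\le\tau^2D/(8C_2)$ gives the last assertion of the theorem. ∎

### A.5 Proof of Theorem 2

Put $\tau=(1-\delta)/4$ and $b=\lceil\log(1/\tau)\rceil$. For large $n$, a test witnessing complexity at most $r$ has advantage at least $2\tau$.

Suppose it reads more than $b$ qubits. Then it accepts $\mathbb I/D$ with probability at most $\tau$, so it must accept $\psi_t$ with probability at least $2\tau$. Reading only $b$ of these qubits leaves advantage at least $\tau$. It therefore suffices to exclude advantage $\tau$ for tests that read at most $b$ qubits. There are at most $(2n+1)^b$ such readouts.

**(i)** Fix a readout and delete the gates outside its backward light cone. The remaining gates lie on a fixed set of at most $2br$ bonds, which we number from left to right.

Gates whose bond numbers differ by at least two commute. After swapping consecutive gates, we may thus assume that the bond numbers satisfy $i_{h+1}\ge i_h-1$. The swapping terminates because each swap removes an inversion. Now $i_h+h$ is nondecreasing and at most $(2b+1)r$, so there are at most $2^{(2b+2)r}$ sequences of each length. Allowing both orientations of each gate, the number of tests is at most
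$$(2n+1)^b\,(r+1)\,2^{(2b+2)r}\,(2|\mathsf G|)^r .$$

We have $\Lambda_\tau\ge\tau^4\Lambda$, and $\Lambda/\log n\to\infty$ uniformly in $t\ge C\log n$. For $r\le c_\delta\Lambda/\log(2|\mathsf G|)$, the count is therefore at most $2^{c\Lambda_\tau/2}$. By Theorem 1, some test succeeds with probability at most $2^{-ct}+2^{-c\Lambda_\tau/2}$. Since $\Lambda\ge\min(t,D)$, this proves (i) after decreasing $c_\delta$.

**(ii)** Replace each gate by a point of a $\tau/(4r)$-net of $U(4)$ in operator norm. The advantage drops by at most $\tau/2$. The resulting tests number $2^{O_\delta(r\log(nr))}$, and the same union bound applies with $\tau/2$.

**(iii)** The circuits in $\mathcal E$ that satisfy (i) have measure at least $1/2$. For a fixed pure state $\varphi$ and large $n$, Theorem 1 with $M=\varphi$ shows that those with $\langle\varphi,\psi_t\rangle\ge\Delta$ have measure at most $2^{-c\Lambda_{\Delta/2}}$. A greedy choice gives at least $2^{c\Lambda_{\Delta/2}-1}$ states with pairwise fidelity below $\Delta$. Their trace distances are at least $\sqrt{1-\Delta}\ge1-\Delta$. ∎

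### A.6 Proof of Theorem 3

Consider the oracle that answers $\operatorname{Tr}(M)/D$ whenever this is allowed, and the exact value otherwise. Fix the coins of the algorithm. If it always receives the answer $\operatorname{Tr}(M)/D$, it asks fixed queries $M_1,\dots,M_q$ and returns a fixed distribution $Q$.

Success therefore requires $|f_{M_i}|\ge\tau$ for some $i$, or $d_{TV}(P_U,Q)\le\varepsilon$. Averaging over the coins and using Theorem 1 gives
$$\beta\le2^{-ct}+q\,2^{-c\Lambda_\tau}+\mathfrak u .$$

**(i)** As in [17], we use a single gate of the last layer and condition on all other gates. Let $y$ be the outcome on the other $n-2$ qubits. Its probability $p_y$ does not depend on this gate.

For $p_y>0$, let $Z_y$ be the probability that the first qubit of the gate reads $0$, given $y$. The conditional two-qubit state is uniform on the real or complex sphere. Hence $Z_y$ has law $\mathrm{Beta}(1,1)$ or $\mathrm{Beta}(2,2)$, with density at most $3/2$.

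Put $z_y=Q(y,0)/p_y$, where $Q(y,0)$ is the corresponding marginal of $Q$. If $d_{TV}(P_U,Q)\le\varepsilon$, then $\sum_yp_y|Z_y-z_y|\le2\varepsilon$. The set of $y$ with $|Z_y-z_y|\le4\varepsilon$ then has $p$-mass at least $1/2$. The expected mass of this set is at most $12\varepsilon$, so Markov's inequality gives $\mathfrak u\le24\varepsilon$.

**(ii)** Let $Y$ have law $\chi_1^2$ in the orthogonal case and be exponential with mean one otherwise. Both laws are determined by their moments $\mu_j$. The function $h(z)=\mathbb E\min(Y,z)$ is concave, and $1-h(1)=\frac12\mathbb E|Y-1|=M_G$ by [1].

Fix $Q$ and put $Y_x=DP_U(x)$, $z_x=DQ(x)$ and $\omega_x=z_x/(1+z_x)$. Define
$$F_{i,j}=\frac1D\sum_x\omega_x^i\,(Y_x^j-\mu_j).$$
We claim that there is $j_1$, depending only on $\varepsilon$ and the type of group, such that
$$|F_{i,j}|\le1/j_1\ \text{ for all }0\le i,j\le j_1\quad\Longrightarrow\quad\frac1D\sum_x\big[\min(Y_x,z_x)-h(z_x)\big]<M_G-\varepsilon.\tag{10}$$

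Suppose not, and take a counterexample for each $j_1$. Along this sequence, the empirical laws of $(Y_x,\omega_x)$ on $[0,\infty)\times[0,1]$ have eventually bounded moments of each order. A subsequence converges weakly and in all moments. The limit satisfies $\int\omega^i(y^j-\mu_j)=0$ for all $i,j$. By moment determinacy, it is the product of the law of $Y$ with a law on $[0,1]$.

With $z=\omega/(1-\omega)\in[0,\infty]$, the function $\min(y,z)-h(z)$ is continuous and bounded in absolute value by $y+1$. Its empirical means thus converge to its mean under the product law, which is zero. This contradiction proves (10).

By concavity, $\frac1D\sum_xh(z_x)\le h(1)$. So the conclusion of (10) implies
$$d_{TV}(P_U,Q)=1-\frac1D\sum_x\min(Y_x,z_x)>\varepsilon .$$

For a Haar-random state, Gaussian integration ([1, Theorem 5] and its complex analogue) gives $\mathbb EY_x^j=\mu_j+O_j(1/D)$, and $\mathbb EY_x^jY_{x'}^j=\mu_j^2+O_j(1/D)$ for $x\ne x'$. Hence $\mathbb E_{\rm Haar}F_{i,j}^2=O_j(1/D)$, uniformly in $Q$.

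The polynomial $F_{i,j}^2$ has degree at most $4j$ and is bounded by $O_j(D^{2j})$. By (8), the same second-moment bound holds for the circuit when $j\le j_1$ and $t\ge C_\varepsilon n$. By Markov's inequality, the hypothesis of (10) fails with probability at most $C_\varepsilon/D$, after enlarging $C_\varepsilon$. ∎

### A.7 Proof of Lemma 1

We follow Baer and Haah [6] in comparing the circuit with Pauli rotations and counting anticommuting triples. In place of their Clifford gap we use property (T), in the manner of Kassabov's expanders [19], which were applied to random circuits in [5].

Consider the circuit on $m$ qubits and a representation $\pi$ of its group $G$. Let $v$ be a unit vector with $\Pi_Gv=0$ and $\Pi_{\rm o}v=v$, and put $\xi=\|v-\Pi_{\rm e}v\|$. Since $\|\Pi_{\rm e}v\|^2=1-\xi^2$, it suffices to bound $\xi$ below by an absolute constant.

Any layer of allowed gates moves $v$ by at most $2\xi$, so a circuit of bounded depth moves it by $O(\xi)$. On a fixed number of consecutive qubits the allowed gates generate the whole group. By compactness, each element of that group is a product of a bounded number of gates.

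**CNOT circuits.** Let $p=\lfloor(m-1)/3\rfloor$, and view the last $3p$ qubits as three interleaved registers. The ring $\mathrm{Mat}_p(\mathbb F_2)$ is generated by the nilpotent shift and its transpose. So the elementary group $EL_3(\mathbb Z\langle x,y\rangle)$ maps onto $SL_{3p}(\mathbb F_2)$, the group of CNOT circuits on these qubits.

The generators $e_{ij}(1)$, $e_{ij}(x)$ and $e_{ij}(y)$ map to products of commuting CNOT gates of bounded range. A CNOT has determinant one on three or more qubits. Each of these products is therefore a bounded-depth circuit of $SO(4)$ gates.

By [18, Theorem 1.1], $EL_3$ of a finitely generated unital associative ring has property (T). Thus a vector moved by $O(\xi)$ under these generators lies within $O(\xi)$ of a vector fixed by the group. Every CNOT circuit on the last $3p$ qubits consequently moves $v$ by $O(\xi)$, uniformly in $p$.

**Pauli rotations.** Let $\mathcal P$ be the set of Pauli strings $P$ with $iP$ in the Lie algebra of $G$. These elements span the Lie algebra.

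A matrix $A\in SL_{3p}(\mathbb F_2)$ acts on the exponents of $X^xZ^z$ by $(x,z)\mapsto(Ax,A^{-T}z)$, and any pair can be moved into the first two coordinates. So a CNOT circuit conjugates each $e^{i\theta P}$ with $P\in\mathcal P$ into the group of the first five qubits. All these rotations therefore move $v$ by $O(\xi)$.

Let $1-h_P$ project onto the vectors fixed by $\pi(e^{i\theta P})$ for all $\theta$, and put $H=\sum_Ph_P$. Then
$$\langle v,Hv\rangle=O(\xi^2)\,|\mathcal P|.\tag{11}$$

**Counting triples.** If $P$ and $P'$ commute, then $h_Ph_{P'}\succeq0$. Each anticommuting pair lies in a unique triple $\triangle\subset\mathcal P$ that spans a copy of $\mathfrak{su}(2)$. Put $H_\triangle=\sum_{P\in\triangle}h_P$.

Its spectrum was computed in [20]. In spin zero $H_\triangle=0$, and in half-integer spin $H_\triangle=3$. In integer spin $j\ge1$, the operator $3-H_\triangle$ is a sum of three rank-one projections. The pairwise overlap of their unit vectors is the value $\alpha_j\in[-1/2,3/8]$ of the $j$-th Legendre polynomial at zero. The Gram eigenvalues $1+2\alpha_j$ and $1-\alpha_j$ are at most $7/4$. Hence $H_\triangle^2\succeq\frac54H_\triangle$.

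Conjugation by $iP$ on the Lie algebra has trace $-1$, $2^{m-1}$ or $-2^{m-1}$ in the unitary, orthogonal or symplectic case. This trace is the number of strings in $\mathcal P$ that commute with $P$ minus the number that anticommute. So $P$ anticommutes with at least $|\mathcal P|/4$ strings and lies in at least $|\mathcal P|/8$ triples. It follows that
$$H^2\succeq\sum_\triangle(H_\triangle^2-H_\triangle)\succeq\frac14\sum_\triangle H_\triangle\succeq\frac{|\mathcal P|}{32}H .$$

The kernel of $H$ consists of the $G$-invariant vectors, and $v$ is orthogonal to them. Thus $\langle v,Hv\rangle\ge|\mathcal P|/32$. Together with (11), this gives $\xi=\Omega(1)$. ∎
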